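\documentclass[11pt,a4paper,oneside]{amsart}
\usepackage[T1]{fontenc}
\usepackage{mathrsfs,amssymb}
\usepackage[body={16cm,24cm}]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\T}{\mathbb T}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathscr P}
\newcommand{\V}{\mathcal V}
\newcommand{\DD}{\mathscr D'}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\dU}{\frac{\delta U}{\delta m}}

\title[Differentiation along sparse families]{Differentiation in Wasserstein space along sparse families of variations}
\author{Claude}
\date{Autonomous unpublished manuscript}

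\begin{document}

\begin{abstract}
A theorem of Capuani, Marigonda and Quincampoix states that a Lipschitz functional on the Wasserstein space over the torus is $C^1$ in the flat sense if its derivatives along all transport map variations are given by a jointly continuous gradient field. We show that continuity of the functional is enough and that the field need not be assumed to be a gradient. In this setting we characterize the families of smooth vector fields whose flows can replace the class of all variations. For families that are real analytic, or that span $\R^d$ at every point, the criterion is that their linear combinations still span $\R^d$ on a dense set after finitely many linear constraints are imposed. For such families, continuity of the derivative in the space variable can also be weakened to boundedness and measurability. The criterion is met by suitable, arbitrarily sparse sequences of Fourier modes, and by no finite family.
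\end{abstract}

\maketitle

\section{Introduction}

The subject of this paper is the following question. Let $\PP(\T^d)$ be the space of probability measures on the torus. Along how many variations must a function $U:\PP(\T^d)\to\R$ be differentiated before one can conclude that it is continuously differentiable?

\medskip
Two kinds of derivative are in common use. The flat derivative $\dU$ is computed along convex combinations of measures \cite{CDLL}. The Wasserstein and Lions derivatives are computed by displacing mass \cite{AGS,CD,GT}, as is the derivative along flows of \cite{AKR}. A sufficiently regular flat derivative yields a derivative of the second kind, namely its spatial gradient (see \cite[Proposition 5.48]{CD} and \cite{RW}). A converse is proved in \cite[Proposition 5.51]{CD} for functionals whose lift has a Lipschitz Fr\'echet gradient admitting a jointly continuous version. We refer to \cite[Sections 3 and 4]{Ber} for a recent account.

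\medskip
Our starting point is the work of Capuani, Marigonda and Quincampoix \cite{CMQ}, who compare these notions by means of admissible variations. Their Theorem 3.10 contains a converse that uses only directional derivatives. Suppose that $U$ is Lipschitz, that $p_m(x)=\nabla P_m(x)$ is jointly continuous in $(m,x)$, and that at every $m$ the field $p_m$ is the derivative of $U$ along all transport map variations, or along all Eulerian variations. Then $U$ is $C^1$ in the flat sense, with derivative $P_m$ up to normalization.

\medskip
For a continuous function on $\R^d$, it is enough to have continuous derivatives along smooth vector fields that form a basis at each point. By analogy, one may expect to need a family of vector fields whose span is dense in the tangent space at every measure. As far as we know, all earlier converses use such a family. Much less is needed. For $d\ge2$ and any sequence of integers $n_j\to\infty$, it suffices to differentiate along the shear flows
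\begin{equation}\label{eq:shear}
\cos(2\pi n_jx_{i+1})\,e_i,\qquad j\ge1,\quad i\in\mathbb Z/d\mathbb Z,
\end{equation}
although none of them moves the Lebesgue measure.

\medskip
Our main result, Theorem \ref{thm:main}, describes all the families of smooth fields whose flows suffice. In it $U$ is only continuous, the jointly continuous field $p$ is not assumed to be a gradient, and derivatives are required only at empirical measures. A family suffices if and only if it suffices for linear functionals and is \emph{rich}. Richness means that every subspace of finite codimension of its span still spans $\R^d$ at a dense set of points. If richness fails, there is a counterexample that is Lipschitz for $W_1$.

For families that are real analytic or span $\R^d$ everywhere, richness alone is the criterion, for flows and for transport map variations alike. For these rich families we obtain flat $C^1$ regularity even when $p$ is merely bounded, Borel in $x$ and continuous in $m$, provided that the variations are flows or that $U$ is Lipschitz. The converse of \cite{CMQ} recalled above follows by taking the family of all smooth fields.

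\medskip
If the gradient assumption of \cite{CMQ} is kept, still smaller families suffice. We find the exact condition for all families of Fourier modes; for instance, fields pointing in a single rationally independent direction are enough. We also find it for a general class of families that we call flexible. For arbitrary families and $W_1$-Lipschitz functionals, we give a necessary condition and a sufficient one, and we do not know whether either is exact.

\medskip
The proof restricts $U$ to configurations of $N$ particles and shows that each particle can be differentiated separately. For Lions differentiable functionals, the resulting identity is the formula for empirical projections \cite[Proposition 5.35]{CD}; see also \cite[Corollary 2.2]{RW}. Letting one vector field act on all particles at once is the standard device of ensemble control \cite{AS,CLT,ACZL}. There finitely many fields can suffice because of Lie brackets, which are not available at our level of regularity. The difficulty is the set of configurations at which the family cannot move one particle while fixing the others. Knowing that this set is nowhere dense is not enough, since a continuous function can vary on a Cantor set. We use formal Taylor series to enclose the relevant part of it in hypersurfaces, which are removable.

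\medskip
Section \ref{sec:fam} recalls the necessary definitions and studies rich families. Section \ref{sec:diff} introduces the derivative along a family and proves the main theorem. Section \ref{sec:grad} treats derivatives that are known to be gradients and applies the results to Fourier modes. Two finite-dimensional lemmas are proved in the Appendix.

\section{Families of variations on the Wasserstein space}\label{sec:fam}

\subsection{Preliminaries}
We write $\T^d=\R^d/\mathbb Z^d$ and $\PP=\PP(\T^d)$. The space $\PP$ is compact for the narrow topology, which is induced by each Wasserstein distance $W_q$, $1\le q<\infty$. A functional is called Lipschitz if it is Lipschitz for one of these distances. The Lebesgue measure is $\mathscr L$, and smooth means $C^\infty$. The \emph{empirical measures}
\[m_\bx=\frac1N\sum_{i=1}^N\delta_{x_i},\qquad \bx\in(\T^d)^N,\quad N\ge1,\]
are dense in $\PP$.

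\begin{definition}[{\cite[Section 2.2]{CDLL}}]
A function $U:\PP\to\R$ is $C^1$ if there is a continuous map $\dU:\PP\times\T^d\to\R$, with $\int\dU(m,\cdot)\,dm=0$, such that
\[\lim_{s\to0^+}\frac{U((1-s)m+sm')-U(m)}s=\int\dU(m,x)\,d(m'-m)(x)\qquad\text{for all }m,m'\in\PP.\]
We write $U\in C^1_*$ if, in addition, $D_mU(m,x):=\nabla_x\dU(m,x)$ exists and is jointly continuous.
\end{definition}

Equivalently, $U$ is $C^1$ if there is a continuous map $(m,x)\mapsto P_m(x)$ such that
\begin{equation}\label{eq:flat}
U(\nu)-U(\mu)=\int_0^1\!\!\int P_{(1-\tau)\mu+\tau\nu}\,d(\nu-\mu)\,d\tau
\end{equation}
for all $\mu,\nu\in\PP$. In that case $\dU(m,\cdot)=P_m-\int P_m\,dm$.

In \cite{CMQ}, an \emph{admissible $q$-variation} from $m$ is a family of transport plans $\pi_t$ from $m$ to measures $m_t$, with $\iint|y-x|^q\,d\pi_t=O(t^q)$ as $t\to0^+$. Here $y-x$ stands for a Borel choice of a shortest representative. A field $p_m$ is a derivative of $U$ along this variation if
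\begin{equation}\label{eq:adm}
U(m_t)-U(m)-\iint\langle p_m(x),y-x\rangle\,d\pi_t(x,y)=o(t).
\end{equation}
Let $U\in C^1_*$, and let $\omega$ be a bounded modulus of continuity of $p=D_mU$. By \eqref{eq:flat}, the left side of \eqref{eq:adm} is bounded in absolute value by
\[\iint|y-x|\,\omega\big(W_1(m,m_t)+|y-x|\big)\,d\pi_t .\]
H\"older's inequality then gives \eqref{eq:adm} for every admissible $q$-variation with $q>1$. This is the direct implication of \cite[Theorem 3.10]{CMQ}, and our concern is the converse.

A smooth vector field $\phi$, with flow $e^{t\phi}$, generates two admissible variations. One is the \emph{transport map variation} $(\mathrm{Id},\mathrm{Id}+t\phi)\sharp m$. The other is the \emph{flow variation} $(\mathrm{Id},e^{t\phi})\sharp m$, which is Eulerian in the terminology of \cite{CMQ}.

\begin{remark}
We leave aside the flat variations $\pi_t=(1-t)(\mathrm{Id},\mathrm{Id})\sharp m+t\pi$, which are also listed in \cite[Theorem 3.10]{CMQ}. They are in general admissible only for $q=1$, and the direct implication fails for them. Indeed, for $U(m)=\int f\,dm$ and $p_m=\nabla f$, the left side of \eqref{eq:adm} is $t\iint\big(f(y)-f(x)-\langle\nabla f(x),y-x\rangle\big)\,d\pi$.
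\end{remark}

A subset of a torus is \emph{thin} if it is contained in a countable union of smooth hypersurfaces (of points, in dimension one). A smooth function is \emph{flat} at a point if its Taylor series there is zero. If $\Delta$ is nowhere flat on an open set, then its zero set there is thin, because every zero belongs to one of the hypersurfaces $\{\partial^\beta\Delta=0,\ \nabla\partial^\beta\Delta\neq0\}$.

\subsection{Rich and flexible families}
A \emph{family} is any set $\V\subseteq C^\infty(\T^d;\R^d)$. We denote its linear span by $V$, and set
\[V(x)=\{\phi(x):\phi\in V\},\qquad r(x)=\dim V(x),\qquad K=\{x:r(x)<d\}.\]
The function $r$ is lower semicontinuous, so $K$ is closed. Moreover, every nonempty open set contains a ball on which $r$ is constant: take a small ball around a point where $r$ is maximal. We use the same observation for other sets of continuous vector-valued functions.

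For a vector field $\xi$, we write $\langle\xi,V\rangle$ for the space of functions $x\mapsto\langle\xi(x),\phi(x)\rangle$ with $\phi\in V$.

\begin{definition}
The family $\V$ is \emph{rich} if $\langle\xi,V\rangle$ is infinite-dimensional for every smooth $\xi\not\equiv0$. It is \emph{flexible} if, for every smooth $\xi$, the space $\langle\xi,V\rangle$ is either $\{0\}$ or infinite-dimensional.
\end{definition}

Rich families are flexible, and finite families are not rich.

\begin{lemma}\label{lem:rich}
A family is rich if and only if every subspace $V'\subseteq V$ of finite codimension satisfies $V'(x)=\R^d$ on a dense set. If $\V$ is rich and its elements are real analytic, then $K$ is thin.
\end{lemma}
\begin{proof}
If $\langle\xi,V\rangle$ is finite-dimensional, then $V'=\{\phi\in V:\langle\xi,\phi\rangle\equiv0\}$ has finite codimension, and $V'(x)\ne\R^d$ on the open set $\{\xi\neq0\}$. Conversely, suppose that $V'(x)\ne\R^d$ on a nonempty open set. Then the spaces $V'(x)$ form a proper smooth subbundle over some ball. A nonzero, compactly supported smooth section $\xi$ of its orthogonal complement satisfies $\dim\langle\xi,V\rangle\le\operatorname{codim}V'$.

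For a rich analytic family, $K$ lies in the zero set of a nonzero analytic function $\det(\phi_1,\dots,\phi_d)$, and such a function is nowhere flat.
\end{proof}

We need a version of flexibility for Taylor series at a single point.

\begin{definition}
A point $y$ is \emph{regular} if $r$ is constant near $y$ and there is a linear map $A:\R^d\to\R^{r(y)}$ with the following properties.
\begin{itemize}
\item[a.] $A$ is injective on $V(x)$ for all $x$ near $y$.
\item[b.] Every subspace of $V$ of finite codimension contains fields $\phi_1,\dots,\phi_{r(y)}$ such that $\det(A\phi_1,\dots,A\phi_{r(y)})$ is not flat at $y$.
\end{itemize}
An empty determinant equals $1$.
\end{definition}

Let $\mathcal R=\R[[z_1,\dots,z_d]]$ be the ring of formal power series and let $\mathbb F$ be its field of fractions. We use the theorem on generalized Wronskians \cite[Theorem 3]{BD} in the following form: \emph{if $f_1,\dots,f_s\in\mathcal R$ are linearly independent over $\R$, then the vectors $(\partial^\alpha f_1,\dots,\partial^\alpha f_s)$, $|\alpha|\le s-1$, span $\mathbb F^s$.}

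\begin{proposition}\label{prop:regular}
The regular points of a flexible family are dense in $\T^d$.
\end{proposition}
\begin{proof}
Every nonempty open set contains a ball $O$ on which $r$ is constant and on which a fixed linear map $A$ sends each $V(x)$ isomorphically onto $\R^r$. We look for a regular point in $O$, and may assume $r\ge1$. Put $F=\{A\phi|_O:\phi\in V\}$. A hat denotes the Taylor series at the point $y$ under consideration.

For $k\ge0$, let $S_k$ be the set of $y\in O$ for which there is $\eta\in\mathcal R^r\setminus\{0\}$ with
\[\dim_\R\{\langle\eta,\hat\psi\rangle:\psi\in F\}\le k.\]
If b.\ fails at $y$ for a subspace $V'$, then the series $A\hat\phi$, $\phi\in V'$, do not span $\mathbb F^r$. After clearing denominators we find $\eta\in\mathcal R^r\setminus\{0\}$ orthogonal to all of them, so $y\in S_k$ with $k=\operatorname{codim}V'$. By Baire's theorem, it suffices to show that each $S_k$ is nowhere dense. Fix $k$ and a ball $B\subseteq O$. We shrink $B$ finitely many times until it misses $S_k$.

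\emph{Step 1.} We may assume that there are $\psi_1,\dots,\psi_n\in F$ whose $k$-jets form a basis of the $k$-jets of $F$ at each point of $B$. Thus every $\psi\in F$ has a smooth coefficient map $c^\psi:B\to\R^n$ with
\begin{equation}\label{eq:jets}
\partial^\alpha\psi=\sum_{i=1}^nc_i^\psi\,\partial^\alpha\psi_i\quad\text{on }B,\qquad|\alpha|\le k.
\end{equation}
Let $H(x)\subseteq\R^n$ be spanned by the vectors $\partial^\beta c^\psi(x)$ with $\psi\in F$ and $|\beta|\ge1$. We may assume that finitely many of these functions form a basis of $H(x)$ at every $x\in B$. Their derivatives again take values in $H(x)$. Hence every partial derivative of their exterior product is proportional to that product, whose direction is therefore constant. So $H(x)=H$ does not depend on $x$, and
\begin{equation}\label{eq:H}
c^\psi(x)-c^\psi(x')\in H\qquad\text{for all }x,x'\in B,\ \psi\in F.
\end{equation}

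\emph{Step 2.} Let $\Psi(x)$ be the matrix with columns $\psi_1(x),\dots,\psi_n(x)$. We may assume that $\dim\Psi(x)H$ is constant on $B$. We claim that $\Psi(x)H=\R^r$. Otherwise there is a nonzero $\xi\in C_c^\infty(B;\R^r)$ with $\xi(x)\perp\Psi(x)H$. Fix $x'\in B$. By \eqref{eq:jets} and \eqref{eq:H},
\[\langle\xi,\psi\rangle=\sum_ic_i^\psi(x')\,\langle\xi,\psi_i\rangle\qquad\text{for all }\psi\in F.\]
Thus $\langle A^{\top}\xi,V\rangle$ is finite-dimensional. It is not $\{0\}$, since $AV(x)=\R^r$. This contradicts flexibility.

\emph{Step 3.} Suppose that $y\in B\cap S_k$, and take $\eta$ as in the definition of $S_k$. Write $\langle\eta,\hat\psi\rangle=\sum_{l=1}^s\lambda_l(\psi)f_l$, where $s\le k$, the $\lambda_l(\psi)$ are real numbers, and $f_1,\dots,f_s\in\mathcal R$ are linearly independent over $\R$. The Leibniz rule and \eqref{eq:jets} give $\partial^\alpha\langle\eta,\hat\psi\rangle=\sum_i\hat c_i^\psi\,\partial^\alpha\langle\eta,\hat\psi_i\rangle$ for $|\alpha|\le k$. In other words,
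\[\sum_{l=1}^s\Big(\lambda_l(\psi)-\sum_i\lambda_l(\psi_i)\,\hat c_i^\psi\Big)\partial^\alpha f_l=0,\qquad|\alpha|\le k.\]
By the theorem on Wronskians, each bracket vanishes. Hence the series $\sum_i\lambda_l(\psi_i)\hat c_i^\psi$ is constant for all $l$ and $\psi$. Since $H=H(y)$, we obtain $\sum_i\lambda_l(\psi_i)h_i=0$ for all $h\in H$, and therefore $\langle\eta,\hat\Psi h\rangle=0$ for all $h\in H$.

By Step 2, there are $h^1,\dots,h^r\in H$ such that the matrix $(\hat\Psi h^1,\dots,\hat\Psi h^r)$ has an invertible constant term. This matrix is invertible over $\mathcal R$, so $\eta=0$, a contradiction.
\end{proof}

Regular points allow us to prescribe the values of a field at several places, away from the zeros of a function that is not flat.

\begin{lemma}\label{lem:det}
Let $\bar x_1\in\T^d$, let $\phi_1,\dots,\phi_\ell\in V$, and let $A_1:\R^d\to\R^\ell$ be linear with $\det(A_1\phi_1,\dots,A_1\phi_\ell)(\bar x_1)\ne0$. Let $\bar x_2,\dots,\bar x_N$ be regular points, with associated maps $A_2,\dots,A_N$, and put $n=\ell+\sum_{j\ge2}r(\bar x_j)$. Then there are $\phi_{\ell+1},\dots,\phi_n\in V$ such that the determinant $\Delta(\bx)$ of the $n$ column vectors
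\[\big(A_1\phi_i(x_1),\dots,A_N\phi_i(x_N)\big)\in\R^n,\qquad i=1,\dots,n,\]
is not flat at $\bar\bx=(\bar x_1,\dots,\bar x_N)$.
\end{lemma}
\begin{proof}
We argue by induction on $N$, the case $N=1$ being the hypothesis. Let $\bx'=(x_1,\dots,x_{N-1})$, and let $\Delta'(\bx')$ be the determinant already constructed, with $\partial^\alpha\Delta'(\bar\bx')\ne0$. The fields whose derivatives of order at most $|\alpha|$ vanish at $\bar x_1,\dots,\bar x_{N-1}$ form a subspace of $V$ of finite codimension. Choose the $r(\bar x_N)$ new fields in this subspace, so that the determinant $\Delta''(x_N)$ of their images under $A_N$ satisfies $\partial^\beta\Delta''(\bar x_N)\neq0$ for some $\beta$.

Every term in the expansion of $\Delta-\Delta'\Delta''$ contains a component of a new field evaluated at one of $x_1,\dots,x_{N-1}$. Hence $\partial^\alpha_{\bx'}\partial_{x_N}^\beta\Delta(\bar\bx)=\partial^\alpha\Delta'(\bar\bx')\,\partial^\beta\Delta''(\bar x_N)\ne0$.
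\end{proof}

\section{Differentiation along a family of vector fields}\label{sec:diff}

\subsection{Derivative along a family}

\begin{definition}\label{def:der}
A \emph{kernel} is a bounded map $(m,x)\mapsto p_m(x)$ from $\PP\times\T^d$ to $\R^d$ that is Borel in $x$ for every $m$ and continuous in $m$ for every $x$. It is a \emph{$\V$-derivative} of $U:\PP\to\R$ if
\begin{equation}\label{eq:der}
\lim_{t\to0^+}\frac{U(e^{t\phi}\sharp m)-U(m)}t=\int\langle p_m,\phi\rangle\,dm
\end{equation}
for every $\phi\in\V$ and every empirical measure $m$. A kernel is called \emph{continuous} if it is jointly continuous.
\end{definition}

Kernels are Carath\'eodory functions, hence jointly Borel. Condition \eqref{eq:der} is \eqref{eq:adm} for the flow variation. For the transport map variation, \eqref{eq:adm} is \eqref{eq:der} with $\mathrm{Id}+t\phi$ in place of $e^{t\phi}$.

\begin{lemma}\label{lem:transport}
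If $U$ is Lipschitz, Definition \ref{def:der} does not change when $e^{t\phi}$ is replaced by $\mathrm{Id}+t\phi$. If $U$ and $p$ are continuous, the condition with $\mathrm{Id}+t\phi$ implies the condition with $e^{t\phi}$.
\end{lemma}
\begin{proof}
The first claim holds because $e^{t\phi}=\mathrm{Id}+t\phi+O(t^2)$ uniformly. The second is Lemma \ref{lem:flow}(3), applied to the function $\bx\mapsto U(m_\bx)$ and the field $(\phi(x_1),\dots,\phi(x_N))$.
\end{proof}

For $N\ge2$ and $\by\in(\T^d)^{N-1}$, we freeze all particles but one and set
\[u_\by(x)=N\,U(m_{(x,\by)}),\qquad g_\by(x)=p_{m_{(x,\by)}}(x).\]
A \emph{section} is a smooth field $X$ with $X(x)\in V(x)$ for all $x$. In \eqref{eq:der} all particles move together. The next result says that, for a flexible family, they may be moved one at a time.

\begin{proposition}[Separation of particles]\label{prop:sep}
Let $\V$ be flexible, let $U$ be continuous, and let $p$ be a $\V$-derivative of $U$. Then, for every section $X$, every $N\ge2$ and every $\by\in(\T^d)^{N-1}$,
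\begin{equation}\label{eq:sep}
\langle X,\nabla u_\by-g_\by\rangle=0\qquad\text{in }\DD(\T^d).
\end{equation}
\end{proposition}
\begin{proof}
Fix $N$. On $(\T^d)^N$ consider the function $u(\bx)=NU(m_\bx)$ and the vector-valued distributions $T_j=\nabla_{x_j}u-p_{m_\bx}(x_j)$. By \eqref{eq:der}, Lemma \ref{lem:flow}(1)--(2) and linearity,
\begin{equation}\label{eq:all}
\sum_{j=1}^N\langle\phi(x_j),T_j\rangle=0\qquad\text{for all }\phi\in V.
\end{equation}

Let $K_\ell=\{r\le\ell\}$. We prove \eqref{eq:sep} for all sections vanishing on $K_\ell$, by downward induction on $\ell$. The case $\ell=d$ is trivial. The case $\ell=0$ is the proposition, since every section vanishes on $K_0$.

Assume the statement for some $\ell\ge1$. Using a cutoff and integrating in $\by$, we obtain its local form:
\begin{itemize}
\item[$(*)$] if $Y$ is a section over an open set $G\subseteq\T^d$ and vanishes on $G\cap K_\ell$, then $\langle Y(x_1),T_1\rangle=0$ on $G\times(\T^d)^{N-1}$.
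\end{itemize}
Let $X$ be a section vanishing on $K_{\ell-1}$.

\medskip
\emph{Claim.} If $X(\bar x_1)\ne0$ and $\bar x_2,\dots,\bar x_N$ are regular, then $\langle X(x_1),T_1\rangle=0$ near $\bar\bx$.

\emph{Proof of the Claim.} If $\bar x_1$ is outside the closed set $K_\ell$, this follows from $(*)$. Otherwise $r(\bar x_1)=\ell$. Choose $\phi_1,\dots,\phi_\ell\in V$ forming a basis of $V(\bar x_1)$, and a linear map $A_1:\R^d\to\R^\ell$ that is injective on $V(\bar x_1)$. Let $G$ be a neighborhood of $\bar x_1$ on which $\det(A_1\phi_1,\dots,A_1\phi_\ell)\neq0$.

For a section $Y$, define on $G$ the section
\[Y^\circ=Y-\sum_{i\le\ell}b_i\phi_i,\]
where the smooth functions $b_i$ are determined by $A_1Y^\circ=0$. At a point $x\in G\cap K_\ell$, the vectors $\phi_1(x),\dots,\phi_\ell(x)$ span $V(x)$, so $Y^\circ(x)=0$. By $(*)$,
\begin{equation}\label{eq:circ}
\langle Y^\circ(x_1),T_1\rangle=0\qquad\text{on }G\times(\T^d)^{N-1}.
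\end{equation}

Take $\phi_{\ell+1},\dots,\phi_n$ and $\Delta$ from Lemma \ref{lem:det}. Let $O$ be an open neighborhood of $\bar\bx$ on which $\Delta$ is nowhere flat, $x_1\in G$, $X(x_1)\ne0$, and $A_j$ is injective on $V(x_j)$ for $j\ge2$. On $O'=O\cap\{\Delta\ne0\}$, Cramer's rule gives smooth functions $a_1(\bx),\dots,a_n(\bx)$ with
\[A_1\sum_ia_i\phi_i(x_1)=A_1X(x_1),\qquad A_j\sum_ia_i\phi_i(x_j)=0\quad(j\ge2).\]
By injectivity, $\sum_ia_i\phi_i(x_j)=0$ for $j\ge2$. Multiplying \eqref{eq:all} for $\phi_i$ by $a_i$ and summing, we get
\begin{equation}\label{eq:one}
\sum_ia_i\langle\phi_i(x_1),T_1\rangle=0\qquad\text{on }O'.
\end{equation}
Moreover, with all fields evaluated at $x_1$,
\[X-\sum_ia_i\phi_i=X^\circ-\sum_ia_i\phi_i^\circ,\]
because the difference of the two sides lies both in $\ker A_1$ and in the span of $\phi_1(x_1),\dots,\phi_\ell(x_1)$. Together with \eqref{eq:circ} and \eqref{eq:one}, this gives $\langle X(x_1),T_1\rangle=0$ on $O'$. The set $O\setminus O'$ is thin and closed in $O$. Lemma \ref{lem:remove}, applied to the field $(X(x_1),0,\dots,0)$, extends the identity to $O$.\hfill$\diamond$

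\medskip
Let $\zeta\in C_c^\infty(\{X\ne0\})$ and put
\[R(\by)=\int\big(u_\by\operatorname{div}(\zeta X)+\zeta\langle X,g_\by\rangle\big)\,dx.\]
The function $R$ is continuous, by dominated convergence. By the Claim and the compactness of $\operatorname{supp}\zeta$, it vanishes near every $\by$ whose components are regular. These $\by$ are dense by Proposition \ref{prop:regular}, so $R\equiv0$. Thus, for every $\by$, the identity \eqref{eq:sep} holds on $\{X\ne0\}$. By the last assertion of Lemma \ref{lem:flow}(1), it holds on $\T^d$. This completes the induction.
\end{proof}

We now pass from the motion of one particle to convex combinations of measures.

\begin{lemma}\label{lem:transfer}
Let $U:\PP\to\R$ and $P:\PP\times\T^d\to\R$ be continuous. Set
\[\rho_N(x,x')=\max_{\by\in(\T^d)^{N-1}}\big|(u_\by-P_{m_\by})(x')-(u_\by-P_{m_\by})(x)\big|,\]
and write $x\sim x'$ if $\rho_N(x,x')\to0$ as $N\to\infty$. Then $\sim$ is an equivalence relation with closed graph. If all points are equivalent, then \eqref{eq:flat} holds for all $\mu,\nu\in\PP$.
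\end{lemma}
\begin{proof}
Each $\rho_N$ is a continuous pseudometric, so $\sim$ is an equivalence relation. Let $\omega(\varepsilon)$ be the supremum of $\|P_m-P_{m'}\|_\infty$ over all pairs with total variation $|m-m'|(\T^d)\le\varepsilon$. By uniform continuity, $\omega(\varepsilon)\to0$ as $\varepsilon\to0$.

Suppose that $x_i\sim x_i'$ for $i=1,\dots,n$. Put $\mu=m_\bx$, $\nu=m_{\bx'}$ and $\mu_\tau=(1-\tau)\mu+\tau\nu$. Represent $\mu$ by $N=nJ$ particles, with $J$ of them at each $x_i$. In each of $J$ rounds, move one particle from $x_i$ to $x_i'$, for $i=1,\dots,n$ in turn. Round $j\in\{0,\dots,J-1\}$ starts from $\mu_{j/J}$. During each of its moves, the empirical measure of the other $N-1$ particles is within $4/J$ of $\mu_{j/J}$ in total variation. Adding the $N$ increments of $U$, we obtain
\[\Big|U(\nu)-U(\mu)-\frac1J\sum_{j=0}^{J-1}\int P_{\mu_{j/J}}\,d(\nu-\mu)\Big|\le\max_i\rho_N(x_i,x_i')+2\omega(4/J).\]
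Letting $J\to\infty$ proves \eqref{eq:flat} for this pair. If all points are equivalent, \eqref{eq:flat} follows for all pairs by density and continuity.

Finally, let $x\sim x'$, and apply the formula just proved to $\mu=m_{(x,\by)}$ and $\nu=m_{(x',\by)}$. Every $\mu_\tau$ is within $2/N$ of $m_\by$, so $\rho_N(x,x')\le2\omega(2/N)$. The graph of $\sim$ is therefore the closed set $\bigcap_N\{\rho_N\le2\omega(2/N)\}$.
\end{proof}

\begin{proposition}[Reconstruction of the flat derivative]\label{prop:rec}
Let $U$ be continuous and let $p$ be a kernel. Suppose that $\nabla u_\by=g_\by$ in $\DD(\T^d)$ for all $N\ge2$ and all $\by$. Then $U$ is $C^1$ and $W_1$-Lipschitz. For every $m$, the function $\dU(m,\cdot)$ is Lipschitz and its gradient equals $p_m$ $\mathscr L$-almost everywhere. If $p$ is continuous, then $U\in C^1_*$ and $D_mU=p$.
\end{proposition}
\begin{proof}
Let $M=\sup|p|$. The functions $v_\by=u_\by-\int u_\by\,dx$ belong to the compact subset of $C(\T^d)$ formed by the $M$-Lipschitz functions with zero mean. Suppose that $m_\by\to m$ along a sequence with $N\to\infty$; such a sequence exists for every $m$. Then $m_{(x,\by)}\to m$ for each $x$, so $g_\by\to p_m$ pointwise and boundedly. Hence every limit point of $v_\by$ has distributional gradient $p_m$. It follows that $p_m=\nabla P_m$ for a unique $M$-Lipschitz function $P_m$ with zero mean, and that $v_\by\to P_m$ uniformly.

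The same compactness argument shows that $m\mapsto P_m\in C(\T^d)$ is continuous. Since $\PP$ is compact, we conclude that $\max_\by\|v_\by-P_{m_\by}\|_\infty\to0$ as $N\to\infty$. Lemma \ref{lem:transfer} now gives \eqref{eq:flat}, from which all the assertions follow.
\end{proof}

\subsection{Comparison with the flat derivative}
We first show that richness cannot be dispensed with.

\begin{proposition}\label{prop:counter}
If $\V$ is not rich, there is a $W_1$-Lipschitz functional $U\notin C^1_*$ that has a continuous $\V$-derivative. Moreover, \eqref{eq:der} holds for it at every $m\in\PP$.
\end{proposition}
\begin{proof}
Let $\xi$ be smooth, with $\xi_0:=\xi(z_0)\ne0$ at some point $z_0$, and with $\langle\xi,V\rangle$ of finite dimension $s$. Let $f_1,\dots,f_s$ be a basis of this space that is orthonormal in $L^2(\mathscr L)$. Let $\Gamma(m)=\big(\int f_if_j\,dm\big)_{i,j}$, and let $\Gamma^*(m)$ be its adjugate matrix. If $s=0$, then $\det\Gamma=1$ and the sums over $i,j$ below are empty. Constants $C$ do not depend on $n$.

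Choose disjoint closed balls $B_n$ with centers $z_n\to z_0$, such that $\mathscr L(B_n)\le2^{-n}$ and $|\xi-\xi_0|\le2^{-n}$ on $B_n$. Let $\chi_n:\T^d\to[0,1]$ be smooth, supported in the interior of $B_n$, and equal to $1$ near $z_n$. Let $\vartheta:\R\to[0,1]$ be smooth, with $\vartheta=1$ on $(-\infty,1]$ and $\vartheta=0$ on $[2,\infty)$. Define
\begin{align*}
\vartheta_n(m)&=\vartheta\Big(2^n\!\int\chi_n\,dm\Big),&\Theta_n(m)&=\vartheta_n(m)\det\Gamma(m),\\
b_n(x)&=\lambda_n^{-1}\chi_n(x)\sin\big(\lambda_n\langle\xi_0,x-z_n\rangle\big),&\sigma_n(x)&=\chi_n(x)\cos\big(\lambda_n\langle\xi_0,x-z_n\rangle\big),
\end{align*}
where $\lambda_n=2^n(1+\|\nabla\chi_n\|_\infty+\|D_m\Theta_n\|_\infty)$. The functional $U_n(m)=\Theta_n(m)\int b_n\,dm$ belongs to $C^1_*$, and
\[D_mU_n(m,\cdot)=\Theta_n(m)\,\sigma_n\,\xi+e^n_m,\qquad \|U_n\|_\infty+\Big\|\frac{\delta U_n}{\delta m}\Big\|_\infty+\|e^n\|_\infty\le C2^{-n}.\]
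The $\sigma_n$ have disjoint supports, so the partial sums of $\sum_nD_mU_n$ are uniformly bounded. By \eqref{eq:flat}, $U=\sum_nU_n$ is $W_1$-Lipschitz.

Consider the continuous kernels
\[p^n_m=e^n_m+\vartheta_n(m)\sum_{i,j}\Gamma^*_{ij}(m)\Big(\int\sigma_nf_j\,dm\Big)f_i\,\xi.\]
Where $\vartheta_n(m)\neq0$ we have $\int|\sigma_n|\,dm\le2^{1-n}$, so $\|p^n\|_\infty\le C2^{-n}$. For $\phi\in V$, the function $\langle\xi,\phi\rangle$ is a linear combination of $f_1,\dots,f_s$. The identity $\Gamma\Gamma^*=(\det\Gamma)I$ therefore gives
\[\int\langle p^n_m,\phi\rangle\,dm=\int\langle D_mU_n(m,\cdot),\phi\rangle\,dm\qquad\text{for all }m\in\PP,\ \phi\in V.\]
Hence $\sum_nU_n(e^{t\phi}\sharp m)$ can be differentiated in $t$ term by term, and \eqref{eq:der} holds at every $m$ with the continuous kernel $p=\sum_np^n$.

The flat derivative of $U$ can also be computed term by term. Since $\Theta_n(\mathscr L)=1$, we have, up to an additive constant,
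\[\dU(\mathscr L,\cdot)=\sum_nb_n+\sum_n\Big(\int b_n\,dx\Big)\frac{\delta\Theta_n}{\delta m}(\mathscr L,\cdot).\]
The second series converges in $C^1(\T^d)$. The first has gradient $\xi_0$ at $z_n$, and gradient $0$ at interior points of $B_n$ close to $\partial B_n$. So it is not $C^1$ near $z_0$, and $U\notin C^1_*$.
\end{proof}

The only other obstruction comes from linear functionals. It is excluded by the following condition on $\V$, which involves no measures:
\begin{itemize}
\item[(L)] if $f\in C(\T^d)$ and $g\in C(\T^d;\R^d)$ satisfy $\langle\phi,\nabla f-g\rangle=0$ in $\DD(\T^d)$ for all $\phi\in\V$, then $f\in C^1(\T^d)$.
\end{itemize}

\begin{theorem}\label{thm:main}
Let $\V$ be any family of smooth vector fields on $\T^d$.
\begin{enumerate}
\item[A)] The following statements are equivalent.
\begin{enumerate}
\item[A-1)] Every continuous $U:\PP\to\R$ with a continuous $\V$-derivative $p$ belongs to $C^1_*$ and satisfies $D_mU=p$.
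\item[A-2)] Every continuous $U:\PP\to\R$ with a continuous $\V$-derivative belongs to $C^1_*$.
\item[A-3)] $\V$ is rich and satisfies \textup{(L)}.
\end{enumerate}
\item[B)] Suppose that $K$ is thin (for instance, empty), or that the fields of $\V$ are real analytic. Then A-1) and A-2) hold if and only if $\V$ is rich. This remains true if flows are replaced by transport map variations, or if $U$ is required to be Lipschitz, or both.
\item[C)] Suppose that $\V$ is rich and $K$ is thin. Let $U$ be continuous and let $p$ be a $\V$-derivative of $U$, not necessarily continuous in $x$. Then $U$ is $C^1$ and $W_1$-Lipschitz. For every $m\in\PP$, the function $\dU(m,\cdot)$ is Lipschitz and
\[\nabla_x\dU(m,x)=p_m(x)\qquad\text{for $\mathscr L$-a.e. }x.\]
For Lipschitz $U$, flows may be replaced by transport map variations.
\end{enumerate}
\end{theorem}
\begin{proof}
We begin with C). Every smooth field supported in $\T^d\setminus K$ is a section. Proposition \ref{prop:sep} thus gives $\nabla u_\by=g_\by$ on $\T^d\setminus K$. Lemma \ref{lem:remove}, applied to the coordinate fields, extends this identity to $\T^d$. We conclude by Proposition \ref{prop:rec} and Lemma \ref{lem:transport}.

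We turn to A). Clearly A-1) implies A-2). Assume A-2). Then $\V$ is rich by Proposition \ref{prop:counter}. Let $f$ and $g$ be as in (L). By Lemma \ref{lem:flow}(1), the kernel $p_m=g$ is a $\V$-derivative of $U(m)=\int f\,dm$. Hence $U\in C^1_*$, which means that $f\in C^1$. This proves A-3).

Assume A-3), and let $U$ and $p$ be as in A-1). By Proposition \ref{prop:sep} and (L), each $u_\by$ is $C^1$, and the continuous field $\nabla u_\by-g_\by$ is orthogonal to $V(x)$ at every $x$. By Lemma \ref{lem:rich}, $V(x)=\R^d$ on a dense set, so $\nabla u_\by=g_\by$. Proposition \ref{prop:rec} gives A-1).

It remains to prove B). If $\V$ is rich, then $K$ is thin in both cases, by Lemma \ref{lem:rich}. Part C) then gives A-1), because a Lipschitz function whose gradient agrees almost everywhere with a continuous field is $C^1$. Lemma \ref{lem:transport} covers transport map variations. If $\V$ is not rich, the functional of Proposition \ref{prop:counter} is Lipschitz, so it violates A-2) for both kinds of variations.
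\end{proof}

In A-1), the gradient structure of $p_m$ and the Lipschitz continuity of $U$ are thus conclusions. So is \eqref{eq:adm}, at every measure and along every admissible $q$-variation with $q>1$.

\begin{remark}
The following examples show the role of the remaining assumptions.
\begin{enumerate}
\item Continuity of $U$ cannot be weakened to semicontinuity. The indicator of the closed set of Dirac masses has $\V$-derivative $0$ for every $\V$.
\item Continuity of $p$ in $m$ cannot be omitted from C). Let $\psi(s)=s^2\sin(1/s)$, with $\psi(0)=0$. Then $U(m)=\psi\big(\int\cos(2\pi x_1)\,dm\big)$ satisfies \eqref{eq:der} with a bounded $p$ that is smooth in $x$, but $U$ is not $C^1$.
\item Richness does not imply (L). For $d=1$, the smooth fields vanishing on a Cantor set form a rich family. Their flows preserve every continuous function that is locally constant outside this set. Such a function can be nonconstant, and then it is not $C^1$.
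\end{enumerate}
\end{remark}

\section{Gradient derivatives and application to Fourier modes}\label{sec:grad}

\subsection{Derivatives that are known to be gradients}
We now restore the assumption of \cite{CMQ} that $p_m$ is a gradient.

\begin{definition}
A family $\V$ is \emph{gradient determining} for a class of functionals if the following holds. Whenever $U$ belongs to the class and has a continuous $\V$-derivative of the form $p_m=\nabla P_m$, with $P_m\in C^1(\T^d)$, we have $U\in C^1_*$ and $D_mU=p$.
\end{definition}

We normalize $\int P_m\,dx=0$, so that $P$ is jointly continuous. A \emph{first integral} of a set of fields is a function on $\T^d$ that is invariant under their flows.

\begin{theorem}\label{thm:grad}\leavevmode
\begin{enumerate}
\item A flexible family is gradient determining for continuous functionals if and only if all its continuous first integrals are constant.
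\item Let $\V$ be any family. If no subspace of $V$ of finite codimension has a nonconstant Lipschitz first integral, then $\V$ is gradient determining for $W_1$-Lipschitz functionals.
\item If some subspace of $V$ of finite codimension has a nonconstant $C^1$ first integral, then $\V$ is not gradient determining for any class containing $U=0$.
\end{enumerate}
\end{theorem}
\begin{proof}
1. If $h$ is a nonconstant continuous first integral, then the nonconstant functional $U(m)=\int h\,dm$ has $\V$-derivative $0$. So the condition is necessary.

Conversely, let $U$ be continuous with continuous $\V$-derivative $p=\nabla P$. Let $\phi\in\V$ and $\gamma(s)=e^{s\phi}(x)$. By Proposition \ref{prop:sep} and Lemma \ref{lem:flow}(1),
\[(u_\by-P_{m_\by})(\gamma(t))-(u_\by-P_{m_\by})(x)=\int_0^t\big\langle p_{m_{(\gamma(s),\by)}}(\gamma(s))-p_{m_\by}(\gamma(s)),\dot\gamma(s)\big\rangle\,ds.\]
The right side tends to $0$ as $N\to\infty$, uniformly in $\by$. Thus $x\sim\gamma(t)$ for the relation of Lemma \ref{lem:transfer}. Since this relation has closed graph, the quotient $\T^d/{\sim}$ is compact Hausdorff. If it had two points, Urysohn's lemma would give a nonconstant continuous first integral. Hence all points are equivalent, and \eqref{eq:flat} holds.

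\medskip
2. Let $U$ be $W_1$-Lipschitz with continuous $\V$-derivative $p=\nabla P$. Identity \eqref{eq:all} does not use flexibility. With Lemma \ref{lem:flow}(1), it gives
\begin{equation}\label{eq:int}
U(m_t)-U(m_0)=\int_0^t\!\!\int\langle p_{m_s},\phi\rangle\,dm_s\,ds,\qquad m_s=e^{s\phi}\sharp m_0,
\end{equation}
for all $\phi\in V$ and all empirical $m_0$. By continuity, it holds for all $m_0\in\PP$.

Let $m$ have finite support. The fields of $V$ that vanish on this support form a subspace $V'$ of finite codimension. The functions
\[f_\varepsilon(x)=\varepsilon^{-1}\big(U((1-\varepsilon)m+\varepsilon\delta_x)-U(m)\big)\]
are uniformly bounded and uniformly Lipschitz. Let $f$ be a uniform limit point as $\varepsilon\to0^+$. Applying \eqref{eq:int} with $m_0=(1-\varepsilon)m+\varepsilon\delta_x$ and $\phi\in V'$, we see that $f-P_m$ is a Lipschitz first integral of $V'$, hence a constant. Therefore $f_\varepsilon(x')-f_\varepsilon(x)\to P_m(x')-P_m(x)$ for all $x,x'$.

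Now restrict $U$ to the simplex of measures carried by a given finite set. This restriction is Lipschitz. At each interior point $m$ of differentiability, its differential in the direction $\delta_{x'}-\delta_x$ is $P_m(x')-P_m(x)$. By Rademacher's theorem and the continuity of $P$, formula \eqref{eq:flat} holds on the simplex. By density, it holds on $\PP$.

\medskip
3. Let $h$ be such a first integral. Then $\langle\nabla h,V\rangle$ has a finite basis $f_1,\dots,f_s$. The matrix
\[M(m)=\Big(\int h^jf_l\,dm\Big)_{1\le l\le s,\ 0\le j\le s}\]
has a nontrivial null space. Near a measure $\bar m$ where its rank is maximal, this null space depends continuously on $m$. Using a cutoff, we obtain a continuous map $c:\PP\to\R^{s+1}$ with $M(m)c(m)=0$ for all $m$ and $c(\bar m)\ne0$. Put $P_m=\sum_jc_j(m)h^{j+1}/(j+1)$. Then $\nabla P$ is a continuous $\V$-derivative of $U=0$. It is not zero, because $P_{\bar m}$ is a nonconstant polynomial in $h$ and the range of $h$ is a nondegenerate interval.
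\end{proof}

We do not know how to close the gap between Lipschitz and $C^1$ first integrals in (2) and (3) for general families. For Fourier modes there is no gap.

\subsection{Fourier modes}
Let $\Lambda$ be any subset of $\mathbb Z^d\times\R^d\times\R$, and set
\begin{align*}
\V_\Lambda&=\big\{x\mapsto a\cos(2\pi\langle k,x\rangle+\theta):(k,a,\theta)\in\Lambda\big\},\\
E&=\bigcap_{R>0}\operatorname{span}\{a:(k,a,\theta)\in\Lambda,\ |k|>R\}.
\end{align*}
Thus $E$ is the space of directions available at arbitrarily high frequencies.

\begin{corollary}\label{cor:fourier}
The following statements hold for flows and for transport map variations.
\begin{enumerate}
\item $\V_\Lambda$ has property A-1) of Theorem \ref{thm:main} if and only if $E=\R^d$.
\item $\V_\Lambda$ is gradient determining for continuous functionals if and only if $E^\perp\cap\mathbb Z^d=\{0\}$. The criterion for Lipschitz functionals is the same.
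\end{enumerate}
\end{corollary}
\begin{proof}
The spaces in the definition of $E$ decrease with $R$, so they equal $E$ from some $R_0>0$ on. Let $\V_0$ consist of the modes with $|k|>R_0$. Its span $V_0$ has finite codimension in $V$, and $\langle\xi,V_0\rangle=\{0\}$ if $\xi$ takes values in $E^\perp$.

For any other smooth $\xi$, we claim that $\langle\xi,V_0\rangle$ is infinite-dimensional. There are $(k_n,a_n,\theta_n)\in\Lambda$ with $R_0<|k_n|\to\infty$ and $\langle\xi,a_n\rangle\not\equiv0$. Normalize these functions to have norm $1$ in $L^2(\mathscr L)$, and call the results $w_n$. They lie in a finite-dimensional space, so we may assume that they converge uniformly. By the Riemann--Lebesgue lemma, the elements $w_n\cos(2\pi\langle k_n,x\rangle+\theta_n)$ of $\langle\xi,V_0\rangle$ tend weakly to $0$, while their norms tend to $1/\sqrt2$. This is impossible in finite dimension, which proves the claim.

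It follows that $\V_0$ is flexible, and that $\V_\Lambda$ is rich if and only if $E=\R^d$. Theorem \ref{thm:main} B) gives (1).

If $0\neq l\in E^\perp\cap\mathbb Z^d$, then $\cos(2\pi\langle l,x\rangle)$ is a first integral of $V_0$, and Theorem \ref{thm:grad}(3) applies. Suppose instead that there is no such $l$, and let $h$ be a continuous first integral of $\V_0$. For each mode in $\V_0$, we have $\langle a,\nabla h\rangle=0$ in the sense of distributions outside the zero set of the cosine. By Lemma \ref{lem:remove}, this holds on $\T^d$. Hence the Fourier coefficients of $h$ vanish outside $E^\perp$, and $h$ is constant. By Theorem \ref{thm:grad}(1), the family $\V_0$ is gradient determining for continuous functionals, and so is the larger family $\V_\Lambda$. Transport map variations are covered by Lemma \ref{lem:transport}.
\end{proof}

\begin{example}
Let $n_j\to\infty$ be any sequence of integers. The shear flows \eqref{eq:shear} have property A-1). So do the fields $\cos(2\pi n_jx_1)e_i$, $1\le i\le d$, although they give the same velocity to any two particles with the same first coordinate. Under the gradient assumption of \cite{CMQ}, the single sequence $\cos(2\pi n_jx_1)\,a$ suffices if and only if the components of $a\in\R^d$ are linearly independent over $\mathbb Q$.
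\end{example}

\appendix
\section{Finite-dimensional lemmas}

The arguments below are classical, and we include them in the form we need. Throughout, $u:\T^n\to\R$ is continuous, $h:\T^n\to\R$ is bounded and Borel, and $Z$ is a smooth vector field with flow $\Phi_t$. We compare the equation $\langle Z,\nabla u\rangle=h$ with the identity
\begin{equation}\label{eq:char}
u(\Phi_t(z))-u(z)=\int_0^th(\Phi_s(z))\,ds.
\end{equation}

\begin{lemma}\label{lem:flow}\leavevmode
\begin{enumerate}
\item Let $O$ be open and invariant under the flow. Then $\langle Z,\nabla u\rangle=h$ in $\DD(O)$ if and only if, for each $t\ge0$, \eqref{eq:char} holds for almost every $z\in O$ (for every $z\in O$, if $h$ is continuous). In particular, if $h=0$ on $\{Z=0\}$ and the equation holds in $\DD(\{Z\neq0\})$, then it holds in $\DD(\T^n)$.
\item If $\big(u(\Phi_t(z))-u(z)\big)/t\to h(z)$ as $t\to0^+$ for every $z$, then \eqref{eq:char} holds for all $z$ and all $t\ge0$.
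\item The same conclusion holds if $h$ is continuous and $\big(u(z+tZ(z))-u(z)\big)/t\to h(z)$ as $t\to0^+$ for every $z$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. For $\zeta\in C_c^\infty(O)$, let $\zeta_t\in C_c^\infty(O)$ be the density of $\Phi_t\sharp(\zeta\,dz)$, so that $\partial_t\zeta_t=-\operatorname{div}(\zeta_tZ)$. The difference of the two sides of \eqref{eq:char}, integrated against $\zeta$, equals
\[\int u\,\zeta_t\,dz-\int u\,\zeta\,dz-\int_0^t\!\!\int h\,\zeta_s\,dz\,ds.\]
This vanishes at $t=0$, and its derivative in $t$ is the distribution $\langle Z,\nabla u\rangle-h$ applied to $\zeta_t$. The equivalence follows. For the last assertion, note that $\{Z\ne0\}$ is invariant and that \eqref{eq:char} is trivial on its complement.

2. A continuous function of one variable with a bounded right derivative at every point is Lipschitz. It is therefore the integral of that derivative.

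3. We use the argument of Nagumo's viability theorem (see \cite[Chapter 4]{AC}), working with periodic functions on $\R^n$. Fix $z$, $T>0$, $\varepsilon>0$ and $L>\operatorname{Lip}(Z)$. Put $\gamma(t)=\Phi_t(z)$ and $\kappa=\omega(\varepsilon e^{LT})+\varepsilon$, where $\omega$ is a modulus of continuity of $h$. The pairs $(t,y)\in[0,T]\times\R^n$ with
\[|y-\gamma(t)|\le\varepsilon e^{Lt},\qquad\Big|u(y)-u(z)-\int_0^th(\gamma(\tau))\,d\tau\Big|\le\kappa t\]
form a compact set containing $(0,z)$. Take such a pair with $t$ maximal, and suppose that $t<T$. As $s\to0^+$,
\begin{align*}
|y+sZ(y)-\gamma(t+s)|&\le(1+s\operatorname{Lip}(Z))\,\varepsilon e^{Lt}+o(s),\\
\Big|u(y+sZ(y))-u(y)-\int_t^{t+s}h(\gamma(\tau))\,d\tau\Big|&\le s\,\omega(\varepsilon e^{LT})+o(s).
\end{align*}
So $(t+s,y+sZ(y))$ belongs to the set for small $s>0$, a contradiction. Hence $t=T$, and letting $\varepsilon\to0$ gives \eqref{eq:char} at time $T$.
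\end{proof}

\begin{lemma}[Removability of thin sets]\label{lem:remove}
Let $Z\ne0$ on an open set $O$, and let $B\subseteq O$ be thin and closed in $O$. If $\langle Z,\nabla u\rangle=h$ in $\DD(O\setminus B)$, then the same holds in $\DD(O)$.
\end{lemma}
\begin{proof}
The statement is local and invariant under diffeomorphisms. We may thus assume that $O=I\times Q$ is a box with coordinates $(t,z')$ and that $Z=\partial_t$. Fix $t_0\in I$ and put
\[w(t,z')=u(t,z')-\int_{t_0}^th(s,z')\,ds.\]
Then $w$ is continuous in $t$, and $\partial_tw=0$ in $\DD(O\setminus B)$. Covering $O\setminus B$ by countably many open boxes, we find that, for almost every $z'$, the function $w(\cdot,z')$ is locally constant outside $B_{z'}=\{t:(t,z')\in B\}$.

Apply Sard's theorem to the projections onto $Q$ of the hypersurfaces covering $B$. It shows that $B_{z'}$ is countable for almost every $z'$. Hence, for almost every $z'$, the continuous function $w(\cdot,z')$ has countable range and is therefore constant. Thus $\partial_tw=0$ in $\DD(O)$.
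\end{proof}

\begin{thebibliography}{99}

\bibitem{AS} A. Agrachev and A. Sarychev, \emph{Control in the spaces of ensembles of points}, SIAM J. Control Optim. \textbf{58} (2020), 1579--1596.

\bibitem{AKR} S. Albeverio, Yu. G. Kondratiev and M. R\"ockner, \emph{Analysis and geometry on configuration spaces}, J. Funct. Anal. \textbf{154} (1998), 444--500.

\bibitem{ACZL} A. \'Alvarez-L\'opez, J. Cheng, L. Zhang and Q. Li, \emph{Point interpolation and distributional universality in flow-based generative models}, arXiv:2611.04207 (2026).

\bibitem{AGS} L. Ambrosio, N. Gigli and G. Savar\'e, \emph{Gradient flows in metric spaces and in the space of probability measures}, 2nd ed., Birkh\"auser, Basel, 2008.

\bibitem{AC} J.-P. Aubin and A. Cellina, \emph{Differential inclusions}, Springer, Berlin, 1984.

\bibitem{Ber} C. Bertucci, \emph{Analysis on spaces of measures}, arXiv:2607.19939 (2026).

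\bibitem{BD} A. Bostan and P. Dumas, \emph{Wronskians and linear independence}, Amer. Math. Monthly \textbf{117} (2010), 722--727; arXiv:1301.6598.

\bibitem{CMQ} R. Capuani, A. Marigonda and M. Quincampoix, \emph{Generalized differentiation in Wasserstein space and application to multiagent control problem}, arXiv:2511.15455 (2025).

\bibitem{CDLL} P. Cardaliaguet, F. Delarue, J.-M. Lasry and P.-L. Lions, \emph{The master equation and the convergence problem in mean field games}, Annals of Mathematics Studies 201, Princeton University Press, 2019.

\bibitem{CD} R. Carmona and F. Delarue, \emph{Probabilistic theory of mean field games with applications I}, Springer, Cham, 2018.

\bibitem{CLT} C. Cuchiero, M. Larsson and J. Teichmann, \emph{Deep neural networks, generic universal interpolation, and controlled ODEs}, SIAM J. Math. Data Sci. \textbf{2} (2020), 901--919.

\bibitem{GT} W. Gangbo and A. Tudorascu, \emph{On differentiability in the Wasserstein space and well-posedness for Hamilton--Jacobi equations}, J. Math. Pures Appl. \textbf{125} (2019), 119--174.

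\bibitem{RW} P. Ren and F.-Y. Wang, \emph{Derivative formulas in measure on Riemannian manifolds}, Bull. Lond. Math. Soc. \textbf{53} (2021), 1786--1800; arXiv:1908.03711.

\end{thebibliography}
\end{document}
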